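# The price of separable regularization in online linear optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many regularizers used in online learning are sums of functions of single coordinates or of disjoint blocks. When the action set and the gradient set are invariant under sign changes, one might expect such regularizers to be nearly optimal. We show that they are not, and we determine how much they lose over long horizons. In dimension $n$, a coordinatewise regularizer always comes within a factor $6n^{1/6}$ of the minimax regret. The exponent cannot be improved, even on the group lasso ball. With blocks of size at most $k$, the worst-case factor is $\min\{n^{1/6},\sqrt{n/k}\}$ up to logarithms. We also give a formula, accurate to a factor $O(\log^{3/2}n)$, for the regret of the best coordinatewise regularizer on each pair of sets. The lower bounds concern the actual regret of follow the regularized leader.

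**Keywords:** online linear optimization · mirror descent · separable regularizer · minimax regret · orthosymmetric set · group norm

## 1 Introduction

The performance of a first-order method depends on how well its regularizer fits the problem. Euclidean regularization suits Euclidean balls, for example, while entropy suits the simplex. A good choice always exists. Srebro, Sridharan and Tewari (2011) proved that mirror descent with a suitable regularizer is nearly minimax optimal. Gatmiry, Schneider and Jegelka (2024) obtained the optimal $\sqrt T$ rate up to a constant, using a regularizer computed in time exponential in the dimension.

The standard regularizers are much simpler. Diagonal quadratics, entropy, $\sum_i|x_i|^p$ and hyperbolic entropy (Ghai, Hazan and Singer, 2020) are all *separable*: they are sums of functions of one coordinate. Their natural domain is the class of *orthosymmetric* problems, in which changing the signs of coordinates preserves both the action set and the gradient set. This class includes weighted $\ell_p$ balls and the balls of group norms, with or without overlaps.

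For quadratic regularizers this setting is well understood. Levy and Duchi (2019) showed that diagonally scaled gradient methods are minimax optimal when the sets are quadratically convex, meaning that they remain convex after the coordinates are squared. They also showed that linear updates can lose a factor $\sqrt{n/\log n}$ on the $\ell_1$ ball. Cheng, Levy and Duchi (2024) related the loss to the distance from quadratic convexity. These results parallel the theory of linear estimators in the Gaussian sequence model (Donoho, Liu and MacGibbon, 1990). In that model a coordinatewise nonlinearity removes the difficulty: soft thresholding is nearly minimax on every orthosymmetric convex body (Donoho and Johnstone, 1994).

Does a coordinatewise nonlinearity also suffice in online optimization? Non-separable regularizers are used for group norms (Kakade, Shalev-Shwartz and Tewari, 2012), and Gupta, Moondra and Singh (2026) compare block-norm mirror maps with the Euclidean and entropic ones. Such comparisons do not exclude a better separable choice. We know of no earlier lower bound that separates all separable regularizers from the minimax regret, and of no general upper bound below the order $\sqrt n$ given by quadratics.

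In this paper we answer the question negatively and find the exact exponent of the loss, which is $1/6$. Allowing arbitrary convex functions of disjoint blocks gives no polynomial improvement in the worst case until the blocks exceed size $n^{2/3}$. We also characterize, up to logarithms, the problems on which separable regularizers are optimal. They include every orthosymmetric problem whose gradient set is permutation invariant. Our lower bounds come from a random walk whose blocks are resampled independently at each step, an operation that leaves the expectation of a separable function unchanged.

Section 2 sets up the problem and constructs the regularizers. Section 3 gives the lower bounds and the characterization. Section 4 treats the group lasso ball, and Section 5 discusses limitations. The remaining proofs are in the appendices.

## 2 Methodology

**Notation and Preliminaries.** Throughout, $n\ge3$ and $[n]=\{1,\dots,n\}$. Squares, absolute values and inequalities of vectors are coordinatewise. We write $\mathbf 1_A$ for the indicator vector of $A$, and $x_A$ for the restriction of $x$ to $A$, padded with zeros when needed. For a partition $\Pi$ of $[n]$, $\beta(i)$ is the block containing $i$. The partition into singletons is $\Pi_0$. The letters $c,C$ denote positive universal constants.

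### 2.1 Follow the Regularized Leader

In round $t=1,\dots,T$, the learner chooses $x_t\in\mathcal X$, then observes $g_t\in\mathcal G$ and gains $\langle g_t,x_t\rangle$. The following assumption is in force throughout.

**Assumption 1 (Orthosymmetry).** The sets $\mathcal X,\mathcal G\subset\mathbb R^n$ are compact and convex, have nonempty interior, and are invariant under sign changes of coordinates.

In particular, $x\in\mathcal X$ and $|y|\le|x|$ imply $y\in\mathcal X$, and likewise for $\mathcal G$. Put
$$\|z\|=\max_{g\in\mathcal G}\langle g,z\rangle,\qquad h(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle,\qquad \theta_t=\sum_{s\le t}g_s .$$
The regret is $h(\theta_T)-\sum_t\langle g_t,x_t\rangle$. Its minimax value over all learners is $V_T$.

A *regularizer* is a continuous, strictly convex function $R:\mathcal X\to\mathbb R$. Follow the regularized leader (FTRL), also called dual averaging or lazy mirror descent, plays
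$$x_t=\arg\max_{x\in\mathcal X}\ \{\langle\theta_{t-1},x\rangle-R(x)\}.$$
Let $\mathrm{Reg}_T(R)$ be its worst-case regret. We use the following standard bound (Shalev-Shwartz, 2012). If $R$ is $\sigma$-strongly convex on $\mathcal X$ for $\|\cdot\|$ and $\max R-\min R\le D$, then
$$\inf_{\lambda>0}\mathrm{Reg}_T(\lambda R)\le\inf_{\lambda>0}\Big(\lambda D+\frac{T}{2\lambda\sigma}\Big)=\sqrt{2DT/\sigma}.\tag{1}$$

Call $R$ *$\Pi$-separable* if $R(x)=\sum_{\beta\in\Pi}R_\beta(x_\beta)$. Our object of study is
$$V_T(\Pi)=\inf\{\mathrm{Reg}_T(R):R\text{ is a }\Pi\text{-separable regularizer}\}.$$
The functions $R_\beta$ may differ between blocks and may depend on $\mathcal X$, $\mathcal G$ and $T$. The constraint $x\in\mathcal X$ is still enforced jointly.

### 2.2 The Separable Regularizers

Let $Q=\mathrm{conv}\{g^2:g\in\mathcal G\}$ and
$$M=\max_{x\in\mathcal X,\ q\in Q}\ \sum_i|x_i|\sqrt{q_i}.$$
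This is a 2-convexity constant in the sense of Banach lattice theory. It will determine $V_T/\sqrt T$ up to a logarithmic factor.

Multiplying a coordinate of $\mathcal X$ by a positive number, and dividing that coordinate of $\mathcal G$ by the same number, leaves the game unchanged. Scaling $\mathcal X$ scales $M$ and all regrets equally. In the constructions and proofs we may therefore assume
$$\max_{g\in\mathcal G}|g_i|=1\ \text{ for every }i,\qquad M=1.\tag{2}$$

**Step 1: admissible step sizes.** Define
$$P=\Big\{a\ge0:\sum_ia_ig_i^2\le1\ \text{ for all }g\in\mathcal G\Big\},\qquad P'=\Big\{a\in P:\min_ia_i\ge\frac1{2n}\Big\}.$$
Let $\alpha$ maximize $\sum_i\log\alpha_i$ over $P$. This is the diagonal form of John's (1948) extremal ellipsoid.

**Step 2: regularizers.** The coordinatewise regularizer gives coordinate $i$ the step size $\alpha_i+|x_i|$:
$$R^{0}(x)=\sum_i\Big[(\alpha_i+|x_i|)\log\Big(1+\frac{|x_i|}{\alpha_i}\Big)-|x_i|\Big].\tag{3}$$
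It is a close relative of hyperbolic entropy, with a different scale in each coordinate. For a general partition, put $\delta=1/\log(2n)$ and
$$R^{\Pi}(x)=\sum_{\beta\in\Pi}\ \min_{a\in P'}\sum_{i\in\beta}x_i^2a_i^{\delta-1}.\tag{4}$$
Each summand is a perturbation of the variational penalties of Micchelli, Morales and Pontil (2013).

**Theorem 1.** *Multiples of (3) and (4) give the following bounds for every $T$.*

1. $V_T(\Pi_0)\le3n^{1/6}M\sqrt T$.
2. $V_T(\Pi)\le4M\sqrt{mT\log(2n)}$ *for every partition $\Pi$ with $m$ blocks.*

*Moreover, $V_T\ge M\sqrt T/2$ for $T\ge2n+2$. For such $T$, therefore, $V_T(\Pi_0)\le6n^{1/6}V_T$.*

The case $m=1$ of the second statement is a quantitative form of classical smoothness results for Banach lattices (Figiel, 1976). The lower bound on $V_T$ is the usual random-sign argument.

## 3 Regret Properties

The regret of a separable regularizer is governed by how much each block of an action reveals about the gradient. Define
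$$W(\Pi)=\sup\ \mathbb E\sum_i|x_i|\sqrt{\mathbb E\big[g_i^2\mid x_{\beta(i)}\big]},\tag{5}$$
where the supremum is over finitely supported random pairs $(x,g)\in\mathcal X\times\mathcal G$. For the one-block partition, $W=M$. Taking $x$ constant shows that $W(\Pi)\ge M$ for every partition.

### 3.1 Lower Bound of Regret

Let $r$ be the largest number such that $\{z:\|z\|\le r\}\subset\mathcal X$. Both $r$ and $W(\Pi)$ transform like $M$ under the rescalings that lead to (2).

**Theorem 2.** *For every partition $\Pi$ and every $T\ge16n$,*
$$V_T(\Pi)\ge\min\Big\{\frac{rT}{8},\ \frac{W(\Pi)\sqrt T}{288}\Big\}.$$

Martingales are the classical obstruction to strong convexity (Pisier, 1975; Srebro, Sridharan and Tewari, 2011). For a separable function, only the distribution of each block has to evolve as that of a martingale. We can therefore correlate the blocks to take a large step, then decouple them to stay inside $\mathcal X$.

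### 3.2 Matching Upper Bound

For coordinatewise regularizers, Theorem 2 is nearly tight on every problem once $T$ is large.

**Theorem 3.** *Let $\ell=\lceil2\log_2n\rceil+1$. For every $T$,*
$$V_T(\Pi_0)\le12\,\ell^{3/2}\,W(\Pi_0)\sqrt T.$$
*If $\mathcal G$ is also invariant under permutations of coordinates, the same bound holds with $M$ in place of $W(\Pi_0)$.*

By Theorems 1–3, for large $T$ the ratio $V_T(\Pi_0)/V_T$ equals $W(\Pi_0)/M$ up to powers of $\log n$. In particular, if the gradients range over an $\ell_q$ ball, separability costs at most $O(\log^{3/2}n)$ for every orthosymmetric action set.

### 3.3 The Worst-case Price

For a particular problem, a well-chosen partition can remove the loss. The next theorem uses overlapping groups to construct one problem that is hard for all partitions with a given block size.

**Theorem 4.** *For every $1\le k\le n$ there is a pair $(\mathcal X,\mathcal G)$ satisfying Assumption 1 such that, for every partition $\Pi$ with blocks of size at most $k$ and every $T\ge n^2$,*
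$$V_T(\Pi)\ge\frac{c}{\log n}\,\min\big\{n^{1/6},\sqrt{n/k}\big\}\,V_T .$$

Applying Theorem 1 to $\Pi_0$ and to a partition with $\lceil n/k\rceil$ blocks gives the matching upper bound.

**Corollary 1.** *For $1\le k\le n$ and $T\ge n^2$,*
$$\frac{c}{\log n}\min\Big\{n^{1/6},\sqrt{\frac nk}\Big\}\ \le\ \sup_{\mathcal X,\mathcal G}\ \min_{\Pi}\frac{V_T(\Pi)}{V_T}\ \le\ C\min\Big\{n^{1/6},\sqrt{\frac{n\log n}{k}}\Big\},$$
*where $\Pi$ ranges over the partitions with blocks of size at most $k$.*

## 4 Application Example: The Group Lasso Ball

The exponent $1/6$ already appears in a standard model of multi-task learning. Split $n=md$ coordinates into groups $B_1,\dots,B_m$ of size $d$, and let
$$\mathcal X=\Big\{x:\sum_j\|x_{B_j}\|_2\le1\Big\},\qquad\mathcal G=\Big\{g:\max_j\|g_{B_j}\|_2\le1\Big\}.$$

**Proposition 1.** *If $d\ge m^2$ and $T\ge16n$, then*
$$\frac{\sqrt{mT}}{576}\le V_T(\Pi_0)\le\sqrt{mT},\qquad V_T\le4\sqrt{T\log(2n)}.$$

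*Proof.* Here $\mathcal X$ is the unit ball of $\|\cdot\|$, and $\sqrt q\in\mathcal G$ for every $q\in Q$. Hence $r=M=1$, and Theorem 1 with one block bounds $V_T$. Applying (1) to $\|x\|_2^2/2$, with $D=1/2$ and $\sigma=1/m$, gives the upper bound on $V_T(\Pi_0)$.

For the lower bound, let $A$ contain one uniformly random coordinate from each group, and let $J$ be uniform on $[m]$. Set
$$g=\mathbf 1_A\in\mathcal G,\qquad x=\frac{\mathbf 1_{A\cup B_J}}{2\sqrt d}.$$
Then $\|x\|\le(m+\sqrt d)/(2\sqrt d)\le1$. Since $g_i=1$ implies $x_i\ne0$, definition (5) gives
$$W(\Pi_0)\ge\frac1{2\sqrt d}\sum_i\sqrt{\Pr(x_i\ne0)\Pr(g_i=1)}\ge\frac{md}{2\sqrt d}\sqrt{\frac1{md}}=\frac{\sqrt m}2 .$$
Theorem 2 completes the proof. ∎

On this ball, no coordinatewise regularizer improves on the Euclidean one by more than a constant. For $d=m^2$, all of them lose a factor of at least $c\,n^{1/6}/\sqrt{\log n}$.

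## 5 Discussion

We have determined, up to logarithms, the worst-case cost of separable regularization at every block size, and its cost on each problem in the coordinatewise case. The analogy with the Gaussian sequence model thus holds for linear methods but fails for nonlinear coordinatewise ones.

The lower bounds apply to FTRL with a regularizer that is fixed during the run. They do not cover regularizers that vary with time or with the observed gradients, as in AdaGrad (Duchi, Hazan and Singer, 2011). For mirror descent with a projection after every step, Lemma 4 shows that the standard guarantee (1) cannot be smaller than $cW(\Pi)\sqrt T$, but we do not bound the actual regret of that algorithm from below. The exact logarithmic factors remain open, as does the extension of Theorem 3 to every partition.

## Appendix A Additional Theoretical Results

Normalization (2) is assumed in this appendix and in Sections B.1–B.3.

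**Lemma 1.** *We have $\mathbf 1_{[n]}/n\in P\subset[0,1]^n$. For every $x\in\mathcal X$ there are $a\in P$ and $a'\in P'$ such that, with $0/0=0$,*
$$\sum_i\frac{x_i^2}{a_i}\le1,\qquad\sum_i\frac{x_i^2}{a_i'}\le2 .$$
*In particular, $\|x\|_2\le1$ and $\|x\|_1\le\sqrt n$.*

*Proof.* The first claim holds because $\mathcal G\subset[-1,1]^n$ contains the standard basis vectors.

For $x\ne0$, let $q$ maximize $\sum_i|x_i|\sqrt{q_i}$ over $Q$, with value $\mu\le1$. The set $Q$ contains a strictly positive vector and the square root has infinite slope at zero, so $q_i>0$ whenever $x_i\ne0$. Put $a_i=|x_i|/(\mu\sqrt{q_i})$ on the support of $x$, and $a_i=0$ elsewhere. First-order optimality gives $\langle a,q'\rangle\le\langle a,q\rangle=1$ for all $q'\in Q$. Thus $a\in P$, and $\sum_ix_i^2/a_i=\mu^2\le1$. Finally, take $a'=(a+\mathbf 1_{[n]}/n)/2$. ∎

**Lemma 2.** *Let $\eta_i:[0,1]\to(0,\infty)$ be piecewise continuous and bounded away from zero, and let*
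$$R(x)=\sum_i\int_0^{|x_i|}\frac{|x_i|-t}{\eta_i(t)}\,dt .$$
*Suppose that $R\le D$ on $\mathcal X$ and that $\sum_i\eta_i(|x_i|)g_i^2\le S$ on $\mathcal X\times\mathcal G$. Then $V_T(\Pi_0)\le\sqrt{2DST}$.*

*Proof.* The gradient of $R$ is Lipschitz. Along a segment in $\mathcal X$ with direction $z$, the second derivative is $\sum_iz_i^2/\eta_i(|x_i|)$ almost everywhere. By Cauchy–Schwarz, this is at least $\|z\|^2/S$. Apply (1) with $\sigma=1/S$. ∎

We also use the minimax theorem of Fan (1953) in the following form. For a convex–concave function on a product of convex sets, the infimum and supremum can be exchanged if one set is compact and the function is continuous in that variable.

## Appendix B Proofs

### B.1 Proof of Theorem 1

**Part I: the coordinatewise regularizer.** Function (3) is the function of Lemma 2 with $\eta_i(t)=\alpha_i+t$. Since $|g_i|\le1$,
$$\sum_i(\alpha_i+|x_i|)g_i^2\le1+\sum_i|x_i||g_i|\le1+M=2 .$$
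Since $\alpha_i+t\ge\alpha_i^{1/3}t^{2/3}$, integration gives $R^0(x)\le\frac94\sum_i|x_i|^{4/3}\alpha_i^{-1/3}$.

First-order optimality of $\alpha$ gives $\sum_ia_i/\alpha_i\le n$ for every $a\in P$. For $x\in\mathcal X$, take $a$ from Lemma 1. By Hölder's inequality and $a_i\le1$,
$$\sum_i|x_i|^{4/3}\alpha_i^{-1/3}\le\Big(\sum_i\frac{x_i^2}{a_i}\Big)^{2/3}\Big(\sum_i\frac{a_i^2}{\alpha_i}\Big)^{1/3}\le n^{1/3}.$$
Lemma 2 with $S=2$ and $D=\frac94n^{1/3}$ proves the first statement.

**Part II: the block regularizer.** Using the vector $a'$ of Lemma 1 in every block gives $0\le R^\Pi\le2$ on $\mathcal X$.

Consider the scalar function $f(s,a)=s^2a^{\delta-1}$ for $a\ge1/(2n)$. Its second derivative in direction $(z,b)$, with $w=sb/a$, is
$$a^{\delta-1}\big[2z^2-4(1-\delta)zw+(1-\delta)(2-\delta)w^2\big]\ \ge\ a^{\delta-1}\frac{2\delta}{2-\delta}z^2\ \ge\ \frac\delta e\cdot\frac{z^2}a .$$
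The first inequality minimizes over $w$. The second uses $a^\delta\ge1/e$.

Fix a block $\beta$ and points $x$ and $x+z$. Let $a$ and $\tilde a$ be the corresponding minimizers in (4). Along the segment from $(x,a)$ to $(x+z,\tilde a)$, the second argument stays in $P'$. By Cauchy–Schwarz, the sum of $f$ over $i\in\beta$ therefore has second derivative at least $(\delta/e)\|z_\beta\|^2$. This sum dominates the $\beta$-summand of (4) and equals it at both endpoints. Hence that summand is $(\delta/e)$-strongly convex for $\|z_\beta\|$.

Since $\sum_\beta\|z_\beta\|^2\ge\|z\|^2/m$, bound (1) applies with $D=2$ and $\sigma=\delta/(em)$. The second statement follows because $\sqrt{4e}<4$.

**Part III: the minimax regret.** Let $(x,q)$ attain $M$. By Carathéodory's theorem, $q=\sum_{j\le n+1}p_j(g^j)^2$ for a probability vector $p$ and points $g^j\in\mathcal G$. The adversary plays $\pm g^j$, with independent uniform signs, for $\lceil p_jT/2\rceil$ rounds. This uses at most $T$ rounds in total, and the adversary plays zero in the others.

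Every learner has expected gain zero. Khinchin's inequality $\mathbb E|\sum_t\varepsilon_tc_t|\ge(\sum_tc_t^2/2)^{1/2}$ (Szarek, 1976) gives $\mathbb E|\theta_{T,i}|\ge\sqrt{Tq_i}/2$. Thus
$$V_T\ge\mathbb E\,h(\theta_T)\ge\sum_i|x_i|\,\mathbb E|\theta_{T,i}|\ge M\sqrt T/2 .\qquad∎$$

### B.2 Proof of Theorem 2

The first lemma shows that small regret forces a regularizer to have small range and large curvature. It does not use separability.

**Lemma 3.** *Let $T\ge4$, $\min_{\mathcal X}R=0$ and $\rho=\mathrm{Reg}_T(R)\le rT/8$. For every $x\in\mathcal X/2$ we have $R(x)\le\rho$, and there is a vector $\theta_x$ such that*
$$R(x+z)\ge R(x)+\langle\theta_x,z\rangle+N\|z\|-\frac{8\rho N^2}{T}\tag{6}$$
*whenever $x+z\in\mathcal X$ and $N$ is an integer with $1\le N\le T/4$.*

*Proof.* Let $\Phi(\theta)=\max_{u\in\mathcal X}\{\langle\theta,u\rangle-R(u)\}$. This function is convex and differentiable, with $\Phi(0)=0$ and $\Phi\le h$. FTRL plays $\nabla\Phi(\theta_{t-1})$, so its regret equals
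$$\big[h(\theta_T)-\Phi(\theta_T)\big]+\sum_t\big[\Phi(\theta_t)-\Phi(\theta_{t-1})-\langle\nabla\Phi(\theta_{t-1}),g_t\rangle\big].\tag{7}$$
Every bracket is nonnegative. In particular, $h-\Phi\le\rho$ on $T\mathcal G$.

Fix $x\in\mathcal X/2$ and let $F(\theta)=\langle\theta,x\rangle-\Phi(\theta)$. On $T\mathcal G$ we have $F\le\rho-h/2$. By the definition of $r$, we have $h>rT/4\ge2\rho$ outside $(T/4)\mathcal G$. So $F<0$ on $T\mathcal G\setminus(T/4)\mathcal G$. As $F$ is concave and $F(0)=0$, it has a global maximizer $\theta_x\in(T/4)\mathcal G$. There $\nabla\Phi(\theta_x)=x$, and hence $R(x)=F(\theta_x)\le\rho$.

Choose $g\in\mathcal G$ with $\langle g,z\rangle=\|z\|$. The adversary reaches $\theta_x$ in at most $T/2$ rounds. It then makes $\lfloor T/(4N)\rfloor\ge T/(8N)$ round trips, each consisting of $N$ plays of $g$ followed by $N$ plays of $-g$. It plays zero afterwards.

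The steps from $\theta$ to $\theta+g$ and back contribute $\langle g,\nabla\Phi(\theta+g)-\nabla\Phi(\theta)\rangle$ to (7). By telescoping, each round trip contributes $\langle g,\nabla\Phi(\theta_x+Ng)-x\rangle$. This quantity is therefore at most $8\rho N/T$. By convexity,
$$\Phi(\theta_x+Ng)\le\Phi(\theta_x)+N\langle g,x\rangle+8\rho N^2/T .$$
Substituting into $R(x+z)\ge\langle\theta_x+Ng,x+z\rangle-\Phi(\theta_x+Ng)$ gives (6). ∎

The second lemma constructs the random walk.

**Lemma 4.** *Let $K=16n$ and $W=W(\Pi)$. There are finitely supported random vectors $y^0=0,y^1,\dots,y^K$ and $z^0,\dots,z^{K-1}$ with the following properties.*

1. *All $y^j$ and $y^j+z^j$ lie in $\mathcal X/2$.*
2. $\mathbb E[z^j\mid y^j]=0$.
3. *For each $\beta\in\Pi$, the vectors $(y^j+z^j)_\beta$ and $y^{j+1}_\beta$ have the same law.*
4. $\mathbb E\|z^j\|\ge W/(16\sqrt K)$.

*Consequently, a $\Pi$-separable function that is $\sigma$-strongly convex on $\mathcal X$ has range at least $\sigma W^2/512$.*

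*Proof.* Choose a pair $(x,g)$ whose value in (5) is at least $3W/4$. Define
$$v_i=\mathbb E[g_i^2\mid x_{\beta(i)}],\qquad w_i=\frac{|x_i|}{6\sqrt{1+Kv_i}} .$$
Both depend only on $x_{\beta(i)}$. Given $(x,g)$, draw vectors $\tilde g^j_\beta$, independently over $j$ and $\beta$, from the conditional law of $g_\beta$ given $x_\beta$. Let $\varepsilon_i^j$ be uniform signs, independent of each other and of everything else. Let $I_i^j$ be the indicator of the event $|y_i^j|\le|x_i|/3$, and set
$$y_i^{j+1}=y_i^j+I_i^j\varepsilon_i^jw_i\tilde g_i^j,\qquad z_i^j=I_i^j\varepsilon_i^jw_ig_i .$$

Coordinate $i$ moves only when its absolute value is at most $|x_i|/3$, and it moves by at most $|x_i|/6$. Thus $|y^j|$ and $|y^j+z^j|$ are at most $|x|/2$, which proves property 1. The fresh signs give property 2.

The conditional law of $y^j_\beta$ given $(x,g)$ depends only on $x_\beta$. Hence $y_\beta^j$ and $g_\beta$ are independent given $x_\beta$. It follows that $(x_\beta,y_\beta^j,g_\beta)$ and $(x_\beta,y_\beta^j,\tilde g_\beta^j)$ have the same law, which proves property 3.

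Orthogonality of the increments gives
$$\mathbb E[(y_i^j)^2\mid x,g]\le Kw_i^2v_i\le x_i^2/36 .$$
By Chebyshev's inequality, $\Pr(I_i^j=1\mid x,g)\ge3/4$. Orthosymmetry of $\mathcal G$ gives $\|z^j\|\ge\sum_i|z_i^j||g_i|$, so
$$\mathbb E\|z^j\|\ge\frac34\,\mathbb E\sum_iw_ig_i^2=\frac34\,\mathbb E\sum_iw_iv_i\ge\frac1{8\sqrt K}\,\mathbb E\sum_i|x_i|\Big(\sqrt{v_i}-\frac1{\sqrt K}\Big).$$
The last step uses $t^2/\sqrt{1+t^2}\ge t-1$ with $t=\sqrt{Kv_i}$. By Lemma 1, $\|x\|_1/\sqrt K\le1/4\le W/4$. This proves property 4.

For a $\Pi$-separable $R$, property 3 gives
$$\mathbb ER(y^{j+1})=\mathbb ER(y^j+z^j).\tag{8}$$
If $R$ is $\sigma$-strongly convex, each of the $K$ steps therefore raises $\mathbb ER$ by at least $\sigma W^2/(512K)$. ∎

*Proof of Theorem 2.* Let $R$ be $\Pi$-separable with $\min R=0$, and let $\rho=\mathrm{Reg}_T(R)$. We may assume $\rho\le rT/8$. Put $N=\lfloor\sqrt{T/K}\rfloor$. Since $T\ge K$, we have $1\le N\le T/4$ and $\sqrt T/2\le N\sqrt K\le\sqrt T$. Combining (6), (8) and properties 2 and 4 gives
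$$\mathbb ER(y^{j+1})-\mathbb ER(y^j)\ge\frac{NW}{16\sqrt K}-\frac{8\rho N^2}T .$$
Sum over $j<K$ and use $0\le R\le\rho$ on $\mathcal X/2$. This yields $\rho\ge W\sqrt T/32-8\rho$, that is, $\rho\ge W\sqrt T/288$. ∎

### B.3 Proof of Theorem 3

Write $W=W(\Pi_0)\ge1$ and $\Lambda=\{2^{-j}:0\le j<\ell\}$. The smallest level $s_0\in\Lambda$ is at most $n^{-2}$. For $s\in\Lambda$, let $\mathcal A_s=\{A\subset[n]:s\mathbf 1_A\in\mathcal X\}$.

**Part I: step sizes for one level.** We claim that for each $s\in\Lambda$ there is $a^s\in(0,\infty)^n$ with
$$\sum_{i\in A}\Big(\frac{s^2}{a_i^s}+a_i^sg_i^2\Big)\le3W\qquad\text{for all }A\in\mathcal A_s,\ g\in\mathcal G.\tag{9}$$
For a finitely supported random pair $(A,g)\in\mathcal A_s\times\mathcal G$, put $p_i=\Pr(i\in A)$ and $q_i=\mathbb E[g_i^2\mathbf 1\{i\in A\}]$. These pairs $(p,q)$ form a compact convex set. Taking $x=s\mathbf 1_A$ in (5) gives
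$$s\sum_i\sqrt{p_iq_i}\le W.\tag{10}$$
Thus $\inf_{a>0}\sum_i(s^2p_i/a_i+a_iq_i)\le2W$ for each $(p,q)$. The minimax theorem gives (9).

**Part II: a base step size.** We claim that there is $\bar a\in P'$ with
$$\sum_i\ \sum_{s\in\Lambda,\ s\le|u_i|}\frac{s|u_i|}{\bar a_i+a_i^s}\le4+12\ell^2W\qquad\text{for all }u\in\mathcal X.\tag{11}$$
The left side is convex and continuous in $\bar a$ on the compact set $P'$. By the minimax theorem, it suffices to bound its expectation for a finitely supported random $u\ge0$ in $\mathcal X$, allowing $\bar a$ to depend on the law of $u$.

Let $\bar u=\mathbb Eu\in\mathcal X$. By Lemma 1, choose $\bar a\in P'$ with $\sum_i\bar u_i^2/\bar a_i\le2$. The levels $s\le\bar u_i$ sum to at most $2\bar u_i$, so the terms with $s\le\bar u_i$ contribute at most $4$ in total.

For the other terms, use
$$\mathbb E[u_i\mathbf 1\{u_i\ge s\}]\le\sum_{\kappa\in\{1,2,4,\dots,2^{\ell-1}\}}2\kappa s\Pr(u_i\ge\kappa s).$$
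Fix $s$ and $\kappa$, and write $\pi_i=\Pr(u_i\ge\kappa s)$. If $s>\bar u_i$, Markov's inequality gives $\kappa\pi_i<1$. Let $y\in\mathcal X$ be the average of $\kappa$ independent copies of $u$, and let $A=\{i:y_i\ge s\}\in\mathcal A_s$. For these indices $i$,
$$\Pr(i\in A)\ge1-(1-\pi_i)^\kappa\ge\kappa\pi_i/2 .$$
By (9),
$$\sum_{i:\ \bar u_i<s}\frac{2\kappa s^2\pi_i}{a_i^s}\le4\,\mathbb E\sum_{i\in A}\frac{s^2}{a_i^s}\le12W .$$
Summing over the $\ell^2$ pairs $(s,\kappa)$ proves (11).

**Part III: the regularizer.** In Lemma 2, set $\eta_i(t)=\bar a_i$ for $t<s_0$, and $\eta_i(t)=\bar a_i+a_i^s$ for $s\le t<2s$, $s\in\Lambda$. For $x\in\mathcal X$, each set $\{i:s\le|x_i|<2s\}$ belongs to $\mathcal A_s$. So (9) gives
$$\sum_i\eta_i(|x_i|)g_i^2\le1+3\ell W\le4\ell W .$$
For $u\in\mathcal X$, inequality (11) and Lemma 1 give
$$R(u)\le\sum_i|u_i|\int_0^{|u_i|}\frac{dt}{\eta_i(t)}\le2ns_0\|u\|_1+4+12\ell^2W\le18\ell^2W .$$
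Lemma 2 yields $V_T(\Pi_0)\le12\ell^{3/2}W\sqrt T$.

**Part IV: permutation-invariant gradients.** Parts I–III used $W$ only through $W\ge1$ and (10). It therefore suffices to prove (10) with right side $M=1$.

Let $A^*$ be a largest member of $\mathcal A_s$, which we may assume nonempty. Given $A\in\mathcal A_s$ and $g\in\mathcal G$, permute $g$ so that its entries on $A$ move into $A^*$. Averaging the squared vector over all permutations of $A^*$ gives an element of $Q$ whose entries on $A^*$ are at least $\|g_A\|_2^2/|A^*|$. Testing it against $s\mathbf 1_{A^*}$ in the definition of $M$ gives $s^2|A^*|\,\|g_A\|_2^2\le1$. By Cauchy–Schwarz,
$$s\sum_i\sqrt{p_iq_i}\le s\sqrt{|A^*|\ \mathbb E\|g_A\|_2^2}\le1 .\qquad∎$$

### B.4 Proof of Theorem 4

Let $b=\lfloor\min\{n^{1/3}/4,\ n/(16k)\}\rfloor$. If $b=0$, the minimum in the theorem is below $4$, and the claim follows from $V_T(\Pi)\ge V_T$. Assume $b\ge1$, so that $n\ge64$.

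**Part I: the instance.** By Bertrand's postulate, there is a prime $p$ with $n/(2b)<p\le n/b$. Then $p\ge8k$ and $p\ge32b^2$. Identify $U=[b]\times\mathbb F_p$ with a subset of $[n]$. The *lines* are the sets
$$\{(t,u+wt):t\in[b]\},\qquad(u,w)\in\mathbb F_p^2 .$$
For uniform $(u,w)$, the line contains a given point of $U$ with probability $1/p$. It contains two given points with probability at most $1/p^2$.

Let $\mathcal G$ be the convex hull of the vectors in $[-1,1]^n$ that are supported on a line or on one coordinate. Then $\|z\|$ is the maximum of $\|z_B\|_1$ over lines and singletons $B$. With $L=\lceil5\log_2n\rceil$, define
$$\mathcal X=\mathcal X_1+\mathcal X_2,\qquad\mathcal X_1=\{x:\|x\|_1\le2b^2,\ \|x\|\le L\},\qquad\mathcal X_2=\{x:\|x\|_1\le b\}.$$
Assumption 1 holds, and $r\ge b^2/n$ because $\|z\|_1\le n\|z\|$.

For $q\in Q$ we have $q_i\le1$ and $\sum_i|x_i|q_i\le\|x\|$. Hence $\sum_i|x_i|\sqrt{q_i}$ is at most $b$ on $\mathcal X_2$. By Cauchy–Schwarz, it is at most $b\sqrt{2L}$ on $\mathcal X_1$. Thus $M\le3b\sqrt L$, and Theorem 1 with one block gives
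$$V_T\le Cb\sqrt T\log n.\tag{12}$$

**Part II: cells.** Let $\Pi$ have blocks of size at most $k\le p/8$. Merge blocks until the merged block contains at least $p/8$ points of $U$, then start a new one. Attach any remainder to the last completed block. Each block of the resulting partition $\Pi'$ contains between $p/8$ and $3p/8$ points of $U$. Every $\Pi$-separable function is $\Pi'$-separable, so $V_T(\Pi)\ge V_T(\Pi')$.

For a line $B$, let $B'$ consist of those points of $B$ that share their $\Pi'$-block with no other point of $B$. Independently for each $\beta\in\Pi'$, split $\beta\cap U$ uniformly at random into *cells* of prescribed sizes between $b$ and $2b$. Write $\Gamma(i)$ for the cell containing $i$, and put
$$E(B)=\bigcup_{i\in B'}\big(\Gamma(i)\setminus\{i\}\big).$$

The set $B'$ has at most one point in each block. So any $L$ given points all lie in $E(B)$ with probability at most $(16b/p)^L$. For any two lines $B$ and $\tilde B$, it follows that
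$$\Pr\big(|E(B)\cap\tilde B|\ge L\big)\le(16b^2/p)^L\le2^{-L}\le n^{-5}.$$
There are at most $n^4$ pairs of lines. We can therefore fix the cells so that none of these events occurs. Since also $|E(B)|\le2b^2$, we have $\mathbf 1_{E(B)}\in\mathcal X_1$ for every line $B$.

**Part III: the random pair.** Let $B$ be the line given by a uniform $(u,w)$, and set
$$g=\mathbf 1_{B'}\in\mathcal G,\qquad x=\mathbf 1_{E(B)}+\mathbf 1_{B'}\in\mathcal X .$$
For $i\in U$, a union bound over the other points of its block gives
$$\pi_i:=\Pr(i\in B')\ge\frac1p-\frac{3p}8\cdot\frac1{p^2}\ge\frac1{2p}.$$

Each $x_\beta$ is either zero or the indicator of one cell. For a cell $\Gamma\subset\beta$, the event $\{x_\beta=\mathbf 1_\Gamma\}$ is the disjoint union of the events $\{i\in B'\}$ over $i\in\Gamma$. Its probability is $\pi(\Gamma)=\sum_{i\in\Gamma}\pi_i\ge b/(2p)$. On this event, $\mathbb E[g_i^2\mid x_\beta]=\pi_i/\pi(\Gamma)$ for $i\in\Gamma$. Therefore
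$$W(\Pi')\ge\sum_{i\in U}\sqrt{\pi_i\,\pi(\Gamma(i))}\ge bp\cdot\frac{\sqrt b}{2p}=\frac{b^{3/2}}2 .$$

For $T\ge n^2$ we have $T\ge16n$ and $rT\ge b^2\sqrt T$. Theorem 2 now gives $V_T(\Pi)\ge b^{3/2}\sqrt T/576$. Together with (12), this yields
$$\frac{V_T(\Pi)}{V_T}\ge\frac{c\sqrt b}{\log n}.$$
The theorem follows because $b\ge\min\{n^{1/3},n/k\}/32$. ∎
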